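# A SHORT PROOF OF THE SMALE–ZHOU ESTIMATE FOR THE APPROXIMATION ERROR

Claude

*Autonomous unpublished manuscript*

Let $L_K$ be the integral operator on $L^2([0,1]^n)$ given by a convolution kernel with positive Fourier transform. Smale and Zhou estimated the distance from a Sobolev function to the image under $L_K$ of the ball of radius $R$, and deduced logarithmic rates for analytic kernels. Their approximant comes from an interpolation scheme on a grid. We replace that scheme by the single equation $L_Kb+tb=f$. One inner product then bounds both the norm of the approximant and its error. This gives a short proof of their theorem in full, with smaller constants.

*Keywords*: Learning theory; approximation error; kernel approximation; regularization; logarithmic rate of convergence.

## 1. Introduction

The following question is basic to the error analysis of kernel methods in learning theory [1, 6].

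Let $X=[0,1]^n$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L^2(X)$. A kernel $k$ on $\mathbb R^n$ defines the operator

$$L_Kb(x)=\int_X k(x-y)\,b(y)\,dy,\qquad x\in X.$$

For $a$ in the Sobolev space $H^\sigma(\mathbb R^n)$, how fast does the **approximation error**

$$I(a,R):=\inf_{\|b\|\le R}\|a-L_Kb\| \tag{1.1}$$

decay as $R\to\infty$?

The Gaussian kernel shows what kind of answer to expect. The Sobolev norm $\|\cdot\|_{\sigma,2}$ is recalled in Sec. 3.

**Proposition 1.1.** *Let $k(x)=e^{-|x|^2/2}$, $\sigma>0$ and $a\in H^\sigma(\mathbb R^n)$. Then for every $R>1$,*

$$I(a,R)\le \|a\|_{\sigma,2}\Big(\frac1{\ln R}\Big)^{\sigma/2}+\frac{\|a\|_{\sigma,2}^2}{4(2\pi)^{n/2}\sqrt R}.$$

Smale and Zhou obtained such a rate, with exponent $\sigma/4$, from their main result [6, Theorem 6.1], which bounds $I(a,R)$ for general kernels with $\hat k>0$. Our purpose is a simple proof of that theorem. A slightly stronger form of it is Theorem 3.1 below.

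The difficulty is that $b$ must be supported in $X$. On the whole space one could truncate $\hat a$ and divide by $\hat k$, but the resulting function does not vanish outside the cube. The proof in [6] therefore convolves $k$ with a compactly supported positive definite spline, and interpolates the truncated function by translates of this second kernel. To bound the norm, it estimates the spline basis and the inverse of the interpolation matrix. To bound the error, it uses nodal functions and their minimizing property [9], and then compares the two kernels. The later treatments [2, Chapter 6] and [10], which concern balls of the reproducing kernel Hilbert space, also proceed by interpolation. For those balls there is no support constraint, and a frequency cut-off alone gives logarithmic rates, as in [8].

We keep the first step of [6], the passage from $a$ to a band-limited function $f$. We then solve $L_Kb+tb=f$ in $L^2(X)$, so the support condition holds automatically. No spline, second kernel, interpolation matrix or nodal function is needed.

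The tools are not new. The equation is Lavrentiev's regularization [3]. Its use in learning theory is standard [1, 7], and Lemma 2.1 is a form of the usual estimate for it. Inequality (3.6) is a grid version of Schaback's uncertainty relation [5], and the same orthogonality computation bounds the interpolation matrix in [6]. What we add is the observation that one value of $t$, the infimum of $\hat k$ over a ball, yields both the norm bound and the error bound required by the theorem. We have not seen this argument elsewhere.

Section 2 treats the regularized equation, and Sec. 3 proves the theorem. In Sec. 4 we read off the rates for Gaussian and inverse multiquadric kernels. The proofs use only elementary Fourier analysis and Hilbert space theory.

## 2. Linear Realization by the Resolvent

Put $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ and $d\omega=(2\pi)^{-n}d\xi$. Functions of $x$ are real valued, and elements of $L^2(X)$ are extended by zero.

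Throughout, $k\in L^2(\mathbb R^n)$ is even and continuous, and

$$m(r):=\inf_{|\xi|\le r}\hat k(\xi)>0\qquad\text{for all } r>0.$$

This is the setting of [6, Sec. 6]. Continuity and $m(r)>0$ are implicit there, since the theorem involves point values of $k$ and the number $1/m(r)$.

As $\delta\downarrow0$, the Gaussian means $\int\hat k\,e^{-\delta|\xi|^2}d\omega$ tend to $k(0)$. Hence $\hat k$ is integrable, by monotone convergence, and

$$k(x)=\int\hat k(\xi)e^{ix\cdot\xi}\,d\omega,\qquad \langle L_Kb,b\rangle=\int\hat k\,|\hat b|^2\,d\omega\quad\text{for } b\in L^2(X). \tag{2.1}$$

So the bounded symmetric operator $L_K$ is nonnegative, and $L_K+t$ is invertible on $L^2(X)$ for every $t>0$.

**Lemma 2.1.** *Let $M,t>0$, and let $f\in L^2(\mathbb R^n)$ satisfy $\int|\hat f|^2/\hat k\;d\omega\le M^2$. If $b\in L^2(X)$ solves $L_Kb+tb=f$ on $X$, then*

$$\|f-L_Kb\|=t\|b\|\le\min\Big\{\|f\|,\ \tfrac12M\sqrt t\Big\}.$$

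**Proof.** The equality restates the equation. Set $E=\langle L_Kb,b\rangle^{1/2}$. The inner product of the equation with $b$ is

$$E^2+t\|b\|^2=\langle f,b\rangle .$$

The right side is at most $\|f\|\|b\|$, so $t\|b\|\le\|f\|$. Since $b$ vanishes outside $X$, Plancherel's formula, the Cauchy–Schwarz inequality and (2.1) also give

$$\langle f,b\rangle=\int\hat f\,\overline{\hat b}\;d\omega\le ME\le E^2+\tfrac14M^2 .$$

Hence $t\|b\|^2\le M^2/4$, which is the second bound. □

## 3. Kernel Approximation

For $\sigma>0$ the Sobolev norm is given by $\|a\|_{\sigma,2}^2=\int(1+|\xi|^2)^\sigma|\hat a|^2d\omega$. The theorem involves three quantities from [6]. Two of them describe the decay of $\hat k$:

$$\lambda_{k,\sigma}(r):=\Big\{\inf_{|\xi|\le r}(1+|\xi|^2)^\sigma\hat k(\xi)\Big\}^{-1},\qquad
\Lambda_{k,\sigma}(r):=\frac1{m(r)}\Big(\int_0^r(1+s^2)^{-\sigma}ns^{n-1}ds\Big)^{1/2}.$$

The third is attached to the grid $J/N$, where $J=\{1,\dots,N-1\}^n$:

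$$\varepsilon_k(N):=\sup_{x\in X}\ \inf_{w\in\mathbb R^J}\Big\{k(0)-2\sum_{j\in J}w_j\,k\Big(x-\frac jN\Big)+\sum_{j,l\in J}w_jw_l\,k\Big(\frac{j-l}N\Big)\Big\}. \tag{3.1}$$

For $N=1$ the sums are empty.

**Theorem 3.1.** *Let $\sigma>0$ and $0\neq a\in H^\sigma(\mathbb R^n)$. If $N$ is a positive integer and $R\ge\|a\|_{\sigma,2}\,\Lambda_{k,\sigma}(\sqrt n\pi N)$, then*

$$I(a,R)\le\|a\|_{\sigma,2}\inf_{0<r\le\sqrt n\pi N}\Big\{r^{-\sigma}+\frac1{2N^{n/2}}\big(\varepsilon_k(N)\lambda_{k,\sigma}(r)\big)^{1/2}\Big\}. \tag{3.2}$$

*In particular, for $R\ge8^n\|a\|_{\sigma,2}\Lambda_{k,\sigma}(\sqrt n\pi)$ we have the estimate of* [6, Theorem 6.1]:

$$I(a,R)\le\|a\|_{\sigma,2}\inf_{0<r\le\pi N_R}\Big\{r^{-\sigma}+2^n\big(\varepsilon_k(N_R)\lambda_{k,\sigma}(r)\big)^{1/2}\Big\}, \tag{3.3}$$

*where*

$$N_R=\Big\lfloor\frac1{\sqrt n\pi}\,\Lambda_{k,\sigma}^{-1}\Big(\frac R{8^n\|a\|_{\sigma,2}}\Big)\Big\rfloor .$$

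**Proof.** Put $\rho=\sqrt n\pi N$ and $t=m(\rho)$. Fix $0<r\le\rho$, and define $f$ by $\hat f=\hat a\,\chi_{\{|\xi|\le r\}}$. By Plancherel's formula and the definition of $\lambda_{k,\sigma}$,

$$\|a-f\|\le\|a\|_{\sigma,2}\,r^{-\sigma},\qquad \int\frac{|\hat f|^2}{\hat k}\,d\omega\le\|a\|_{\sigma,2}^2\,\lambda_{k,\sigma}(r)=:M^2. \tag{3.4}$$

Let $b\in L^2(X)$ solve $L_Kb+tb=f$ on $X$.

We first bound the norm of $b$. As $X$ has volume one,

$$\|f\|\le\sup|f|\le\int_{|\xi|\le\rho}|\hat a|\,d\omega\le\|a\|_{\sigma,2}\Big(\int_{|\xi|\le\rho}(1+|\xi|^2)^{-\sigma}d\omega\Big)^{1/2}\le t\,\|a\|_{\sigma,2}\Lambda_{k,\sigma}(\rho).$$

The last step uses polar coordinates and the fact that the unit ball has volume at most $2^n<(2\pi)^n$. Thus $\|f\|\le tR$, and the first bound of Lemma 2.1 gives $\|b\|\le R$. The second bound, with (3.4), now gives

$$I(a,R)\le\|a-f\|+\|f-L_Kb\|\le\|a\|_{\sigma,2}\Big\{r^{-\sigma}+\tfrac12\big(t\,\lambda_{k,\sigma}(r)\big)^{1/2}\Big\}. \tag{3.5}$$

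It remains to compare $t$ with $\varepsilon_k(N)$. On the cube $Q=[-\pi N,\pi N]^n$ we have $\hat k\ge t$. The functions $e^{ij\cdot\xi/N}$, $j\in\mathbb Z^n$, are orthogonal in $L^2(Q,\omega)$, each with squared norm $N^n$. Take $x=0$ in (3.1) and note that $0\notin J$. By (2.1), the expression in braces equals

$$\int\hat k(\xi)\Big|1-\sum_{j\in J}w_je^{ij\cdot\xi/N}\Big|^2d\omega\ \ge\ t\int_Q\Big|1-\sum_{j\in J}w_je^{ij\cdot\xi/N}\Big|^2d\omega=tN^n\Big(1+\sum_{j\in J}w_j^2\Big).$$

This holds for every $w$, so

$$t\le N^{-n}\varepsilon_k(N). \tag{3.6}$$

Inserting (3.6) in (3.5) proves (3.2).

Under the hypothesis of (3.3), we have $N_R\ge1$ and $8^n\|a\|_{\sigma,2}\Lambda_{k,\sigma}(\sqrt n\pi N_R)\le R$, because $\Lambda_{k,\sigma}$ is increasing. So (3.2) applies with $N=N_R$, and it implies (3.3). □

**Remark 3.1.** As in [6], the approximant is explicit, and for fixed $r$ and $N$ it depends linearly on $a$. It is $b=\big(L_K+m(\sqrt n\pi N)\big)^{-1}(f|_X)$.

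## 4. Logarithmic Rate for Analytic Kernels

To derive rates from (3.3), Smale and Zhou quote exponential upper bounds for $\varepsilon_k(N)$ from other papers. A second choice of $t$ makes those bounds unnecessary.

**Corollary 4.1.** *Let $\sigma>0$ and $a\in H^\sigma(\mathbb R^n)$. For all $r,R>0$,*

$$I(a,R)\le\|a\|_{\sigma,2}\,r^{-\sigma}+\frac{\|a\|_{\sigma,2}^2\,\lambda_{k,\sigma}(r)}{4R}. \tag{4.1}$$

*If $\hat k(\xi)\ge Ce^{-\beta|\xi|^\gamma}$ on $\mathbb R^n$ with $C,\beta,\gamma>0$, then for all $R>1$,*

$$I(a,R)\le\|a\|_{\sigma,2}\Big(\frac{2\beta}{\ln R}\Big)^{\sigma/\gamma}+\frac{\|a\|_{\sigma,2}^2}{4C\sqrt R}. \tag{4.2}$$

**Proof.** We may assume $a\ne0$. Take $f$ and $M$ as in (3.4), which is valid for every $r>0$. Lemma 2.1 with $t=M^2/(4R^2)$ gives $\|b\|\le R$ and $\|f-L_Kb\|\le M^2/(4R)$. This proves (4.1). For (4.2), choose $r=(\ln R/(2\beta))^{1/\gamma}$, so that $\lambda_{k,\sigma}(r)\le e^{\beta r^\gamma}/C=\sqrt R/C$. □

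We apply this to the two families of kernels considered in [6, Sec. 6].

**Example 4.1.** Let $c>0$ and $k(x)=e^{-|x|^2/c^2}$. For $\sigma>0$, $a\in H^\sigma(\mathbb R^n)$ and $R>1$,

$$I(a,R)\le\|a\|_{\sigma,2}\Big(\frac{c^2}{2\ln R}\Big)^{\sigma/2}+\frac{\|a\|_{\sigma,2}^2}{4(c\sqrt\pi)^n\sqrt R}.$$

**Proof.** Here $\hat k(\xi)=(c\sqrt\pi)^ne^{-c^2|\xi|^2/4}$. Apply (4.2) with $C=(c\sqrt\pi)^n$, $\beta=c^2/4$ and $\gamma=2$. □

The case $c=\sqrt2$ is Proposition 1.1. The exponent is twice that of [6, Example 6.1], but we claim neither priority nor optimality for it. See [4, 8] for other work on Gaussian kernels of fixed width with Sobolev targets.

**Example 4.2.** Let $c>0$, $\alpha>n$ and $k(x)=(c^2+|x|^2)^{-\alpha/2}$. For $\sigma>0$ and $a\in H^\sigma(\mathbb R^n)$,

$$I(a,R)=O\big((\ln R)^{-\sigma}\big)\qquad(R\to\infty).$$

**Proof.** From $k(x)=\Gamma(\alpha/2)^{-1}\int_0^\infty u^{\alpha/2}e^{-u(c^2+|x|^2)}\,du/u$ we get

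$$\hat k(\xi)=\frac{\pi^{n/2}}{\Gamma(\alpha/2)}\int_0^\infty u^{(\alpha-n)/2}\,e^{-c^2u-|\xi|^2/(4u)}\,\frac{du}u .$$

Keeping only the range $1+|\xi|\le u\le2(1+|\xi|)$ gives

$$\hat k(\xi)\ge\frac{\pi^{n/2}e^{-2c^2}\ln2}{\Gamma(\alpha/2)}\;e^{-(2c^2+1/4)|\xi|}.$$

Now apply (4.2) with $\gamma=1$. □
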